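\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}

\title[The query complexity of $k$-proportionality]{The randomized query complexity of $k$-proportionality is nearly quadratic for $n^{1-o(1)}\leq k\leq n-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze's $k$-proportionality is a scale of fairness notions for $n$ players, which goes from proportionality ($k=n$) to envy-freeness ($k=2$). He asked how the number of queries needed to divide a cake varies along this scale.

We give a randomized protocol in the Robertson--Webb model which returns an exactly $k$-proportional division of the whole cake, with shares that may be disconnected. It uses $O\big(n^2(\frac nk\log n)^C\big)$ queries in expectation, where $C$ is a large absolute constant. Computations between queries are not counted. We also show that $\Omega(n^2)$ queries are necessary for every $k\leq n-1$, even with randomization.

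Thus the randomized query complexity is $n^{2+o(1)}$ whenever $n^{1-o(1)}\leq k\leq n-1$. The exponent jumps from $1$ to $2$ at the first step of the scale, and then stays equal to $2$ on all but a vanishing fraction of it.

\smallskip
\noindent\textsc{Keywords:} fair division, cake cutting, query complexity.
\end{abstract}

\maketitle

\section*{Introduction}

A cake $X=[0,1]$ has to be shared between $n$ players. The tastes of the $i$-th player are described by a non-atomic probability measure $\mu_i$. A \emph{piece} is a finite union of intervals, and a \emph{division} is a partition $X=X_1\sqcup\ldots\sqcup X_n$ into pieces, where $X_i$ goes to the $i$-th player.

The measures are not known in advance. In the model of Robertson and Webb \cite{RW}, a protocol learns about them through two kinds of queries.
\begin{itemize}
\item $\mathrm{eval}_i(x,y)$ returns $\mu_i([x,y])$.
\item $\mathrm{cut}_i(x,t)$ returns the smallest $y$ such that $\mu_i([x,y])=t$, if there is one.
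\end{itemize}
Only queries are counted: exact computations with the answers are free. A randomized protocol may also draw uniform real numbers. Its complexity is its expected number of queries on the worst measures.

The following notion is due to G.~Ch\`eze \cite{Cheze}.

\begin{Def}
Let $2\leq k\leq n$. A division is \emph{$k$-proportional} if every set $J$ of $k$ players and every $i\in J$ satisfy
$$k\,\mu_i(X_i)\geq\sum_{j\in J}\mu_i(X_j).$$
\end{Def}

\begin{Rem}$\,$
\begin{itemize}
\item[-] The case $k=n$ is proportionality and the case $k=2$ is envy-freeness.
\item[-] In a $k$-proportional division, a player envies at most $k-2$ others. Moreover, no player envies the average share of any set of at least $k-1$ others.
\end{itemize}
\end{Rem}

A proportional division can be found with $O(n\log n)$ queries \cite{EP}, while all known envy-free protocols are far more expensive. The conclusion of \cite{Cheze} asks what happens in between, and whether difficulties always appear as soon as $k=n-1$.

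In this article, we answer the first question for randomized protocols on almost all of the scale. In Section~\ref{sec:lower} we show that $\Omega(n^2)$ queries are needed for every $k\leq n-1$. Our main result, proved in Sections~\ref{sec:pay} and~\ref{sec:main}, is a protocol which finds a $k$-proportional division with
$$O\Big(n^2\big(\tfrac nk\log n\big)^C\Big)$$
queries in expectation, where $C$ is an absolute constant. It never returns an incorrect division. The two bounds differ by a polylogarithmic factor when $n/(\log n)^{O(1)}\leq k\leq n-1$, and by a factor $n^{o(1)}$ when $n^{1-o(1)}\leq k\leq n-1$. So, up to logarithms, being proportional inside every group of $n/1000$ players costs no more than being proportional inside every group of $n-1$ players. Our constant $C$ is large, and for small $k$ we do not improve the known bounds.

The difficulty is exactness. If $k$ players have the same measure, then their shares must have exactly the same value. If their measures are only close, then the error which they tolerate can be arbitrarily small, and it is different for each group. Yet we can ask each player only about $n$ questions.\\

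\textbf{Related results}:\\
To our knowledge, the only previous upper bounds for $k\leq n-1$ are those for envy-free division. After the bounded protocol of H.~Aziz and S.~Mackenzie \cite{AM} and the single-exponential one of Q.~Ye and Y.~Bai \cite{YB}, S.~Mackenzie and M.~Suzuki \cite{MS} obtained $\widetilde O(n^{30})$ expected queries. A.~Farhadi and M.~Hajiaghayi \cite{FH} reduced this to $O(n^{12}\log n)$. H.~Aziz \cite{Aziz} gave a deterministic envy-free protocol with $O(n^6\log n)$ queries. He also reports a later randomized bound $\widetilde O(n^5)$ of Mackenzie and Suzuki.

The lower bound $\Omega(n^2)$ for envy-freeness is due to A.~Procaccia \cite{Pro}, and it was extended to randomized protocols in \cite{FH}. J.~Tucker-Foltz \cite{TF} proved a quadratic lower bound for local proportionality, where a player compares his or her share with the average of the neighbors in a given graph \cite{AKP}. A.~Mehra and A.~Psomas \cite{MP} studied another hierarchy between proportionality and envy-freeness, for which they obtained the bounds $\Omega(n^2)$ and $O(n^4)$.

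We use several ideas from these works. Removing envy with prices comes from assignment markets \cite{SS,HS}. Paying these prices with cake, and using such payments to shrink the unallocated part, is the strategy of \cite{MS}. Leaving the remainder to a group over which all other players have a sufficient advantage goes back to \cite{BT,AM}. The new ingredients are a cheap way to learn exchange rates between the players (Lemma~\ref{lem:rates}), exact payments built from sums of random intervals (Lemmas~\ref{lem:sum} and~\ref{lem:money}), and a way to halve the number of players with a nearly quadratic number of queries (Section~\ref{sec:main}).

\section{First properties}

We say that the $i$-th row of a real $n\times n$ matrix $A$ is \emph{$k$-proportional} if
\begin{equation}\label{eq:row}
\sum_{j\in J}A_{ij}\leq(k-1)A_{ii}\quad\text{for all }J\not\ni i\text{ with }|J|=k-1,
\end{equation}
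and that $A$ is $k$-proportional if all its rows are. Thus a division is $k$-proportional exactly when its sharing matrix $\big(\mu_i(X_j)\big)$ is. We use the same word for partial divisions, which leave some cake unallocated. We recall that a $k$-proportional division is $(k+1)$-proportional, see \cite[Section 1]{Cheze}.

Condition~\eqref{eq:row} holds when $A_{ii}$ is the maximum of its row. It is preserved by sums, by multiplying a row by a positive number, and by adding a constant to a row. In particular, we can rescale each measure, and we can put together $k$-proportional divisions of disjoint pieces.

\begin{Lem}\label{lem:sub}
Suppose that a piece is divided between the players of a set $S$, and that the others get nothing. Suppose that this division of the piece is $k$-proportional inside $S$ if $|S|>k$, and proportional inside $S$ if $|S|\leq k$. Then the rows $i\in S$ of the $n\times n$ sharing matrix are $k$-proportional.
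\end{Lem}

\begin{proof}
In~\eqref{eq:row}, replace $J$ by a subset of $S\setminus\{i\}$ of size $\min(k,|S|)-1$ which contains $J\cap S$. This does not decrease the sum.
\end{proof}

The next lemma will be applied to pieces whose values are known, so it costs no query.

\begin{Lem}\label{lem:market}
Consider some buyers and at least as many items, each buyer having a real value for each item. We can sell a different item to each buyer, with nonnegative prices, in such a way that each buyer gets an item which maximizes value minus price, unsold items have price $0$, and some price is $0$. Call this maximum the \emph{utility} of the buyer.
\begin{enumerate}
\item If all values are in $[0,a]$, then so are all prices and utilities.
\item Suppose that there are $n$ buyers and that two items are reserved for each of them, these $2n$ items being distinct. If each buyer values both of his or her reserved items within $e$ of his or her best item, then all prices are at most $e(1+\log_2n)$.
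\end{enumerate}
\end{Lem}

\begin{proof}
The existence is linear programming duality for the assignment problem \cite{SS}. For (1), compare the item of a buyer with an item of price $0$. For (2), let $N(t)$ be the number of items of price more than $t\geq0$. These items are sold, so $N(0)\leq n$. If a buyer pays more than $t+e$, then both items reserved for this buyer cost more than $t$. Hence $N(t)\geq2N(t+e)$, and the bound follows.
\end{proof}

Whenever we keep a cut point $x$, all players evaluate $[0,x]$. We can then regard any piece as a new cake, by putting its intervals end to end, and a query on this new cake costs $O(1)$ queries.

Besides Chernoff's bound, we use the uniform law of large numbers \cite[Theorem 6.8]{SB} in the following form.

\begin{Thm}\label{thm:vc}
Consider $N$ independent samples from a distribution, and a class of events of VC dimension at most $d$. With probability at least $1-n^{-3}$, the empirical frequency of every event of the class is within $O\big(\sqrt{(d+\log n)/N}\big)$ of its probability.
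\end{Thm}

We need two cases. A class which is totally ordered by inclusion has dimension at most $1$. The class of orthants $\{z\in\mathbb R^m: z\leq u\}$ has dimension $m$.

\section{$k$-proportionality and a quadratic lower bound}\label{sec:lower}

Farhadi and Hajiaghayi \cite{FH} proved their lower bound for envy-freeness by hiding a small perturbation in a uniform measure. The same idea works at the first step of the scale.

\begin{Thm}\label{thm:lower}
Let $2\leq k\leq n-1$. Suppose that a randomized protocol returns, for all measures, a $k$-proportional division with probability at least $2/3$. Then it uses at least $\lfloor n/2\rfloor(n-3)/6$ queries in expectation when all measures are uniform.
\end{Thm}

\begin{proof}
Let $q$ be this expected number of queries and let $m=\lfloor n/2\rfloor$. Split $[0,1]$ into $m$ equal blocks, and each block into $N$ equal small intervals. Choose uniformly a player $i$ and a small interval $S$, and let $B$ be the block containing $S$. Give to $\mu_i$ the density
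$$1-\tfrac12\mathbf 1_B+\tfrac N2\mathbf 1_S,$$
and keep the other measures uniform. The distribution function of $\mu_i$ is increasing, and it is the identity outside $B$.

We compare the runs on the uniform and on the modified measures, with the same random choices. They coincide unless, in the first run, a query to player $i$ involves a point in the interior of $B$. A query and its answer involve at most two points, so this has probability at most $2q/(nm)$.

Suppose that the first run returns a $k$-proportional division. This division is proportional, so all shares have length $1/n$. Outside an event of probability at most $1/n+o(1)$, as $N\to\infty$, the interval $S$ lies in a share $X_j$ with $j\neq i$. Then $\mu_i(X_i)\leq1/n$. As $B$ is longer than $1/n$, some share $X_l$ with $l\neq j$ meets $B$ in a set of positive length, and so $\mu_i(X_l)<1/n$. If $l=i$, the division is not proportional for the modified measures. If $l\neq i$, the $n-1$ players other than $l$ have together more than $(n-1)/n$ for $\mu_i$, so it is not $(n-1)$-proportional. In both cases it is not $k$-proportional.

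Therefore $\frac23-\frac1n-\frac{2q}{nm}\leq\frac13$, which is the desired inequality.
\end{proof}

\section{$k$-proportionality, exchange rates and payments}\label{sec:pay}

With money, Lemma~\ref{lem:market} removes all envy. In this section we show that cake can play the role of money, up to an error matrix which is $k$-proportional.

We suppose that $\sqrt n<k<n$ and that $n$ is larger than a suitable absolute constant. We set
$$h=\frac nk,\quad H=\lceil h\log n\rceil,\quad\kappa=\Big\lceil\frac n{H^3}\Big\rceil,\quad K=H^{27},\quad D=8H^{101}+1,\quad M=nD.$$
We have $\log n\leq H\leq n$ and $h\leq H/\log n$. The exponents have not been optimized. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and in the measures. A procedure stops and reports a failure if it exceeds its number of queries, or if an object that it needs does not exist. The inequalities promised for its output involve only known values, so it checks them before returning.

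\begin{Prop}\label{prop:pay}
Let $Z$ be a piece with $\mu_i(Z)>0$ for all $i$, and let $\nu$ be a given nonnegative combination of the $\mu_i$. There is a procedure with two phases, which uses $O(n^2H^{203})$ queries and succeeds with high probability.
\begin{enumerate}
\item It first chooses multiples $w_i$ of the measures $\mu_i$ such that $1\leq w_i(Z)\leq32M$.
\item Then, given any $\tau\in[0,1]^n$, it finds disjoint pieces $Y_1,\ldots,Y_n\subset Z$ such that the matrix $\big(w_i(Y_j)-\tau_j\big)$ is $k$-proportional and $\nu\big(\bigsqcup_jY_j\big)\geq\nu(Z)/D$.
\end{enumerate}
\end{Prop}

The proof relies on three lemmas, which concern the following situation.

\begin{Def}
A \emph{reserve} consists of $m\leq n$ players, with rescaled measures $v_i$, and of at least $M/2$ disjoint intervals with known values, called \emph{cells}. We require that each of these players values every cell at most $H$, and values a fraction at least $1/H$ of the cells at least $4$.
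\end{Def}

Let $\rho$ be a vector of positive numbers, called rates. A \emph{trial at level $t$} goes as follows. We choose a cell uniformly. Each player $i$ marks the end of the shortest prefix of this cell of $v_i$-value $\rho_it$, if there is one. The result $I$ of the trial is the prefix which ends at the $\kappa$-th mark from the left, or the whole cell if there are fewer than $\kappa$ marks. All players evaluate $I$. A trial costs $O(n)$ queries, and
\begin{equation}\label{eq:few}
\text{at most }\kappa-1\leq n/H^3\text{ players satisfy }v_i(I)>\rho_it.
\end{equation}
A \emph{random trial} is a trial whose level is uniform in $[1/H,H]$.

We think of $I$ as a coin of face value $t$. The next lemma gives rates for which every player often accepts the coin, while few players overvalue it.

\begin{Lem}\label{lem:rates}
Given a reserve, $O(n^2H^{22})$ queries give, with high probability, rates $\rho\in[1,H]^m$ and numbers $\lambda_i\in[1,H^2]$ with the following properties. Set $w_i=v_i/\lambda_i$, and $z_i=w_i(I)-t$ for a trial at level $t$.
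\begin{enumerate}
\item[(a)] In every trial, at most $n/H^3$ players have $z_i>0$.
\item[(b)] In a random trial, $\PP(z_j\geq0)\geq H^{-10}$ for all $j$.
\item[(c)] In a random trial, $\sum_j\PP(z_i>0\mid z_j\geq0)\leq6n/H^3$ for all $i$.
\end{enumerate}
\end{Lem}

\begin{proof}
A \emph{sample} is a pair $(c,\ell)$, where $c$ is a uniform cell and $\ell$ is uniform in $[1,H]$. It is \emph{good for $j$ at $\rho$} if $v_j(c)\geq\ell$ and the shortest prefix $I_j$ of $c$ with $v_j(I_j)=\ell$ satisfies
$$\#\{i: v_i(I_j)/\rho_i>\ell/\rho_j\}<\kappa.$$
This is a closed condition on $\rho$. It depends only on the ratios $\rho_i/\rho_j$, and it is preserved when they increase. Let $q_j(\rho)$ be its probability.\\

First, we prove that some $\rho^0\in[1,H]^m$ satisfies $q_j(\rho^0)\geq H^{-5}/2$ for all $j$. We use an ascending process, as in auctions \cite{DGS}. This is only an existence argument, and the protocol does not run it.

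Consider a trial whose level is uniform in $[1,2]$. Say that the owners of the first $\kappa$ marks are \emph{served}, ties being broken by index. If there are fewer marks, all their owners are served. Let $s_j(\rho)$ be the probability that $j$ is served. Set $a=H^{-4}/2$ and fix $\delta\in(0,1]$. Start from $\rho=(1,\ldots,1)$. As long as some $j$ satisfies $s_j((1+\delta)\rho)\geq a$, multiply one such $\rho_j$ by $1+\delta$. A player whose rate exceeds $H$ has no mark, so the process stops with $\rho\in[1,H]^m$.

At the final rates $(1+\delta)\rho$, the probability that $\kappa$ players are served is at most $na/\kappa\leq1/(2H)$. A player with $\rho_j=1$ would have a mark with probability at least $1/H$, and so would be served with probability at least $1/(2H)\geq a$. This is impossible, so every rate has been raised.

Let $\sigma$ be the vector $(1+\delta)\rho$ tested just before the last raise of $j$. In terms of the final $\rho$, we have $\sigma_j=\rho_j$ and $\sigma_i\leq(1+\delta)\rho_i$. If $j$ is served at level $t$ in the cell $c$, then $(c,\sigma_jt)$ is good for $j$ at $\sigma$. Since $\sigma_j\geq1$, we get $q_j(\sigma)\geq a/H$. This inequality remains true if each $\sigma_i$ with $i\neq j$ is replaced by $(1+\delta)\rho_i$. Now let $\delta\to0$ along a sequence for which $\rho$ converges. By Fatou's lemma $q_j$ is upper semicontinuous, so the limit is a suitable $\rho^0$.\\

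Now, we learn such rates. For each $j$ we draw $H^{12}$ independent samples, and all players evaluate the prefixes $I_j$. Let $\hat q_j(\rho)$ be the fraction of these samples which are good for $j$ at $\rho$. Let $\mathcal F$ be the set of $\rho\in(0,H]^m$ such that
\begin{equation}\label{eq:emp}
\hat q_j(\rho)\geq0.4\,H^{-5}
\end{equation}
for all $j$. With high probability $\rho^0\in\mathcal F$. The set $\mathcal F$ is closed in $(0,H]^m$ and stable under coordinatewise maximum. Hence it has a greatest element $\rho\geq\rho^0$, which we choose.

There are too few samples to control $\hat q_j-q_j$ at all points, so we need an argument to control it at $\rho$. Fix $j$, and fix the samples of the other players. For $x\in[1,H]$, let $U(x)$ be the greatest vector of $(0,H]^m$ whose $j$-th coordinate is at most $x$ and which satisfies~\eqref{eq:emp} for all players except possibly $j$. It exists whenever $\mathcal F\neq\emptyset$, by scaling. Raising the $j$-th coordinate helps the other players, so $U_j(x)=x$. If $x'<x$, then $(x'/x)U(x)$ satisfies the conditions which define $U(x')$. Therefore
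$$U(x')/x'\geq U(x)/x.$$
Thus the events ``good for $j$ at $U(x)$'' are totally ordered by inclusion, and they do not depend on the samples of $j$. By Theorem~\ref{thm:vc}, with probability at least $1-n^{-3}$, we have $|\hat q_j-q_j|\leq0.1\,H^{-5}$ at all the points $U(x)$.

Moreover $\rho=U(\rho_j)$. Indeed $U(\rho_j)\geq\rho$, with the same $j$-th coordinate. So $U(\rho_j)$ also satisfies~\eqref{eq:emp} for $j$, and it belongs to $\mathcal F$. We conclude that, with high probability, $q_j(\rho)\geq0.3\,H^{-5}$ for all $j$.\\

At last, we choose $\lambda$. For a random trial with the rates $\rho$, set $\xi_j=v_j(I)/t\leq H^2$. Suppose that $(c,\rho_jt)$ is good for $j$. If the mark of $i$ is strictly before the mark of $j$, then $v_i(I_j)\geq\rho_it$. Equality forces the distribution function of $v_i$ to be constant between the two marks, and this happens for only countably many $t$. So, almost surely, fewer than $\kappa$ marks are strictly before the mark of $j$, and $\xi_j\geq\rho_j$. Since $\ell/\rho_j\in[1/H,H]$ for all $\ell\in[1,H]$, we get
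$$\PP(\xi_j\geq\rho_j)\geq\frac{(H-1)\,q_j(\rho)}{\rho_jH}\geq H^{-7}.$$
Make $H^{22}$ random trials. Let $\lambda_j$ be the maximum of $\rho_j$ and of the $2H^{12}$-th largest observed value of $\xi_j$. By Theorem~\ref{thm:vc}, with high probability, all $j$ satisfy
$$\PP(z_j\geq0)\geq H^{-10}\quad\text{and}\quad\PP(z_j>0)\leq3H^{-10}.$$
This gives (b), and (a) follows from~\eqref{eq:few}.

In (c), a term with $\lambda_j=\rho_j$ is at most $3H^{-10}/H^{-7}=3H^{-3}$. If $\lambda_j>\rho_j$, then $z_j\geq0$ implies $\xi_j>\rho_j$. By~\eqref{eq:few}, the sum of the terms of this second kind is at most $H^{10}\cdot(n/H^3)\cdot\PP(z_i>0)\leq3n/H^3$.
\end{proof}

A player may accept coins only at some unknown set of levels. The following lemma shows that we can nevertheless pay a prescribed amount exactly.

\begin{Lem}\label{lem:sum}
Suppose that a trial at level $t\in[1/H,H]$ is declared a success with probability $q(t)$, independently of the previous trials, and that a random trial is a success with probability at least $H^{-10}/2$. Let $T\in[2H^{25},3H^{25}]$. With at most $H^{48}$ trials, and with probability at least $1-n^{-3}$, we find successful trials whose levels sum exactly to $T$. There are at most $3H^{26}$ of them.
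\end{Lem}

\begin{proof}
We have $\beta=\int q\geq H^{-10}$. Repeating random trials until a success takes at most $2H^{10}$ trials in expectation, and gives a level with density $q/\beta\leq H^{10}$. Draw a level $t_0$ in this way. With probability at least $1/2$ we have $q(t_0)\geq\beta/(2H)$. We fix such a $t_0$.

Let $g$ be the density of another such level modulo $t_0$, with respect to the uniform probability on $\mathbb R/t_0\mathbb Z$. Then $0\leq g\leq\Gamma$, where $\Gamma=2H^{11}$. The integral of $g$ against a cosine is largest when $g$ equals $\Gamma$ where this cosine is largest. Hence its Fourier coefficients satisfy
$$|\hat g(l)|\leq\frac{\sin(\pi/\Gamma)}{\pi/\Gamma}\leq1-\Gamma^{-2}\quad(l\neq0),\qquad\sum_l|\hat g(l)|^2=\int g^2\leq\Gamma.$$
Let $S$ be the sum of $L=H^{24}$ independent such levels. The density of $S$ modulo $t_0$ differs from $1$ by at most $\Gamma(1-\Gamma^{-2})^{L-2}\leq1/2$.

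Choose $s$ uniformly among the elements of $\big[0,\lceil H/t_0\rceil t_0\big)$ which are congruent to $T-S$ modulo $t_0$. Then $s\leq2H$, and $s$ has density at least $1/(4H)$ on $[0,H]$. If $s\in[1/H,H]$, make a trial at level $s$. We get a success with probability at least $\beta/(4H)$. We repeat this, with a new $S$ each time, until it happens.

As $S\leq H^{25}$, the number $T-S-s$ is a positive multiple of $t_0$. We obtain it with at most $TH$ successes at level $t_0$. The expected number of trials is $O(H^{45})$. Therefore the whole procedure, stopped after $H^{46}$ trials, works with probability at least $1/3$. We run it at most $H^2$ times. The last assertion holds because all levels are at least $1/H$.
\end{proof}

It remains to compensate the players who overvalue some coins. We have no information on the order of magnitude of the positive $z_i$, so we let a market find the right compensation for each player.

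\begin{Lem}\label{lem:money}
Consider a reserve for which (a), (b) and (c) hold, and amounts $a_j\in[\frac52KH,4KH]$. With high probability, $O(n^2H^{50})$ queries give disjoint pieces $F_j$ of the reserve such that the numbers $e_{ij}=w_i(F_j)-a_j$ satisfy
$$\sum_{j\in J}e_{ij}\leq(k-1)e_{ii}\quad\text{for all }i\text{ and all }J\not\ni i\text{ with }|J|\leq k-1.$$
\end{Lem}

\begin{proof}
First, make $nH^{40}$ random trials, and discard those whose cell occurs more than once. The expected fraction discarded is at most $H^{-61}$, so with high probability it is at most $H^{-20}$. Apply Lemma~\ref{lem:market} to the remaining intervals, with $2K$ buyers for each player $i$, whose values are the $z_i$. These $2K$ buyers have the same utility $u_i$.

At most a fraction $2H^{-13}$ of the trials is sold, and every unsold item satisfies $z_i\leq u_i$ for all $i$. By (b) and Theorem~\ref{thm:vc}, with high probability each player has an unsold item with $z_i\geq0$, and so $u_i\geq0$. By the same theorem for orthants, with high probability a new random trial satisfies
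\begin{equation}\label{eq:orth}
\PP(z_i\leq u_i\text{ for all }i)\geq1-3H^{-13}.
\end{equation}

Call a player $i$ \emph{heavy} if $z_i>0$ on more than $Kk/10$ sold items. By (a), the number of heavy players is at most
$$\frac{2Kn\cdot n/H^3}{Kk/10}=\frac{20h^2}{H^3}\,k\leq\frac k{10}.$$
We put in $F_j$ all the $2K$ items bought by $j$ if $j$ is heavy, and $K$ of them otherwise. Such an item, of level $t$ and price $p$, counts for $t+p=w_j(I)-u_j\in[0,H]$ towards the amount $a_j$. At least $KH/2$ remains to be paid to each player.\\

Next, we treat the players one after the other, with at most $H^{50}$ trials each. A trial is a \emph{success for $j$} if
\begin{itemize}
\item[-] $z_j\geq0$, and $z_i\leq u_i$ for all $i$;
\item[-] its cell has not been drawn, in the present proof, before the turn of $j$.
\end{itemize}
The forbidden cells are a fraction at most $H^{-50}$ of all cells. By (b) and~\eqref{eq:orth}, a random trial is a success with probability at least $\PP(z_j\geq0)/2$.

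We add the results of successful random trials to $F_j$, each one counting for its level, until the unpaid amount lies in $[2H^{25},3H^{25}]$. We call them \emph{filling} intervals. There are at most $4KH^2$ of them, and $H^{41}$ trials suffice except with probability $n^{-3}$. We pay the rest exactly with Lemma~\ref{lem:sum}. This adds at most $3H^{26}\leq K/10$ \emph{final} intervals. Two trials in the turn of $j$ use the same cell with probability at most $2H^{100}/M\leq1/(nH)$. So, with high probability, all the intervals used are disjoint.

Given the past, a filling interval of $j$ has $z_i>0$ with probability at most $2\PP(z_i>0\mid z_j\geq0)$. By (c), the total number of filling intervals with $z_i>0$ is dominated by a sum of independent Bernoulli variables whose mean is at most
$$4KH^2\cdot12n/H^3\leq48Kk/\log n.$$
By Chernoff's bound, with high probability this number is at most $Kk/10$ for every $i$.\\

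Finally, we check the inequality. The number $e_{ij}$ is the sum of $z_i-p$ over the bought items of $F_j$, and of $z_i$ over its other intervals. Each term is at most $u_i$, and it is nonpositive when $z_i\leq0$. When $j=i$, the terms of the first kind equal $u_i$ and the others are nonnegative. The filling and final intervals contribute at most $Kku_i/5$ to $\sum_{j\in J}e_{ij}$.

If $i$ is not heavy, then $e_{ii}\geq Ku_i$ and the bought items contribute at most $Kku_i/10$. Hence
$$\sum_{j\in J}e_{ij}\leq\tfrac3{10}Kku_i\leq(k-1)e_{ii}.$$
If $i$ is heavy, then $e_{ii}\geq2Ku_i$, and the pieces $F_j$ with $j\in J$ contain at most $(k-1)K+Kk/10$ bought items. Hence
\[\sum_{j\in J}e_{ij}\leq\big(k-1+\tfrac3{10}k\big)Ku_i\leq(k-1)e_{ii}.\qedhere\]
\end{proof}

Arbitrary measures do not always give a reserve, since a player may care only about a small part of the cake. However, such a player is easy to satisfy.

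\begin{proof}[Proof of Proposition~\ref{prop:pay}]
Let $v_i$ be the multiple of $\mu_i$ such that $v_i(Z)=32M$, and let $\eta=1/(DH)$.

First, we compute an approximately envy-free partition, as in \cite{BN}. Each player cuts $Z$ into intervals of value $\eta/4$. This costs $O(nMDH)=O(n^2H^{203})$ queries. Spreading $v_i$ uniformly on each of these intervals gives a known measure, which is within $\eta/2$ of $v_i$ on every interval. Any finite family of non-atomic measures has an envy-free division into intervals \cite{Str}. We apply this to $D$ copies of each known measure. We get $M$ cells, $D$ of them owned by each player, such that each player values every cell that he or she owns within $\eta$ of the best cell. All players evaluate all cells.

Call player $i$ \emph{regular} if $v_i(c)\leq1000h$ for every cell $c$, and \emph{concentrated} otherwise. Note that $1000h\leq H$. Let $P_j$ be the cell owned by $j$ with the largest measure for $\nu$. Then $\nu(\bigsqcup_jP_j)\geq\nu(Z)/D$. Split the other cells owned by $j$ into eight groups of the same cardinality, and choose two groups at random. We call them the \emph{bundles} of $j$.

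For a regular player, the value of the $2n$ bundles is a sum of $n$ independent variables in $[0,250M/k]$, with mean at most $8M$. As $k>\sqrt n$, with high probability this value is at most $16M$ for all regular players. The $P_j$ are together worth at most $nH\leq M$. So the remaining cells, of which there are at least $M/2$, are worth at least $15M$, and at least $11M/H$ of them are worth at least $4$. They form a reserve for the regular players. Lemma~\ref{lem:rates} gives $w_i=v_i/\lambda_i$ for these players, and we set $w_i=v_i$ for the others. This ends the first phase.\\

Now, let $\tau$ be given. We use Lemma~\ref{lem:market} twice, with the values $w_i$. In the first market the $n$ players buy among the $2n$ bundles. Let $B_j$ be the bundle bought by $j$, and $b_j$ its price. Each player values his or her own two bundles within $1/(8H)$ of the best one, so $b_j\leq1$ by Lemma~\ref{lem:market}(2). In the second market the regular players buy the cells $P_j$ of the regular players. We relabel these cells so that $j$ buys $P_j$, at a price $c_j\leq H$. A concentrated player keeps $P_j$, and we set $c_j=0$. Let
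$$a_j=3KH+\tau_j-b_j-c_j.$$
Lemma~\ref{lem:money} gives pieces $F_j$ for the regular players. We set $F_j=\emptyset$ for the others, and $Y_j=B_j\sqcup P_j\sqcup F_j$.

Let $i$ be regular. We have
$$w_i(Y_j)-\tau_j-3KH=\big(w_i(B_j)-b_j\big)+\big(w_i(P_j)-c_j\big)+\big(w_i(F_j)-a_j\big).$$
The first bracket is maximal for $j=i$, and so is the second among regular $j$. For concentrated $j$, the last two brackets sum to at most $H-a_j\leq w_i(P_i)-c_i$. Hence Lemma~\ref{lem:money}, applied to the regular players of $J$, gives~\eqref{eq:row}.

Let $i$ be concentrated. The bundles of $i$ are worth at least $999h(D-1)/8\geq100M/k$ to this player, and they cost at most $1$. Thus $w_i(Y_i)-\tau_i\geq100M/k-2$. Since $(k-1)(100M/k-2)\geq32M=w_i(Z)$, we get~\eqref{eq:row} again.
\end{proof}

\begin{Cor}\label{cor:shrink}
Let $Z$ be a piece and let $1\leq Q\leq n^{O(1)}$. With $O(n^2H^{305})$ expected queries, we find a $k$-proportional partial division of $Z$ whose remainder is worth at most $\mu_i(Z)/Q$ to each player $i$.
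\end{Cor}

\begin{proof}
Let $\nu$ be the sum of the measures $\mu_i/\mu_i(Z)$ over the players with $\mu_i(Z)>0$. Apply Proposition~\ref{prop:pay} with $\tau=0$ to the successive remainders, until it has succeeded $\lceil D\log(nQ)\rceil=O(H^{102})$ times. The last remainder has measure at most $1/Q$ for $\nu$. If the current remainder is worthless to a player, then his or her row is zero anyway, and we use in its place the measure of a player who values the remainder. If it is worthless to everybody, we stop.
\end{proof}

We call this operation \emph{shrinking} $Z$.

\section{$k$-proportionality with a nearly quadratic number of queries}\label{sec:main}

Shrinking alone never allocates the whole cake. To finish, we measure at which scale $r$ the players disagree. We then turn this disagreement into an advantage of order $r/n$ between two groups of players, and we use their agreement above this scale to allocate all but $r/(2n)$ of the cake. The number of queries does not depend on $r$.

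\begin{Thm}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $2\leq k\leq n$, there is a randomized protocol which, for all non-atomic measures $\mu_1,\ldots,\mu_n$, stops almost surely and returns a $k$-proportional division of the whole cake. Its expected number of queries is
$$O\Big(n^2\big(\tfrac nk\log n\big)^C\Big).$$
\end{Thm}

With Theorem~\ref{thm:lower}, this gives the following.

\begin{Cor}
If $n^{1-o(1)}\leq k\leq n-1$, then the randomized query complexity of $k$-proportional division is $n^{2+o(1)}$.
\end{Cor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $C=305$. If $n$ is bounded, or if $k\leq\sqrt n$, we use the envy-free protocol of \cite{Aziz}, which needs $O(n^6\log n)$ queries. So we suppose that $n$ is large and $k>\sqrt n$.

The protocol is recursive, and $k$ is fixed. To divide a piece $R$, we first remove the players for whom it is worthless; their rows are zero, and Lemma~\ref{lem:sub} applies to the others. If nobody remains, we give $R$ to any of the removed players. If at most $k$ players remain, we use the proportional protocol of \cite{EP}. Otherwise, let $n$ now denote the number of remaining players. It is still large, and $\sqrt n<k<n$, so Section~\ref{sec:pay} applies. We describe a stage which either divides $R$ or leaves a remainder to at most $n/2$ players.\\

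\emph{Step 1: the units.} Player $1$ cuts $R$ into $n+1$ parts of equal value. Each player values at most one part at more than half of $R$. So there is a part $R'$ which everybody values at most half of $R$. Run the first phase of Proposition~\ref{prop:pay} on $Z=R\setminus R'$, with any $\nu$. From now on we use the measures $w_i$ which it gives. We have $w_i(R')\leq w_i(Z)\leq32M$ and $w_1(R')\geq1/n$.\\

\emph{Step 2: the scale of disagreement.} Set $\sigma=1/(Mn^5)$ and $g=\lceil100\log n\rceil$. Identify the two ends of $R'$. A \emph{probe} is an arc $W$ with $w_1(W)=\sigma$, whose starting point is uniform for $w_1$, together with $g$ uniform numbers $s_1,\ldots,s_g\in[0,\sigma]$ and the number $s_0=\sigma$. Let $W(s)$ be the initial part of $W$ cut by player $1$ at value $s$. We define
$$\Delta_i^{\pm}(W)=\max_{0\leq l\leq g}\pm\big(w_i(W(s_l))-s_l\big),\qquad\Delta(W)=\max_{i,\pm}\Delta_i^\pm(W)\geq0.$$
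Computing $\Delta_i^\pm(W)$ for one player takes $O(g)$ queries.

We are going to draw $O(n^2)$ independent probes. Two of them overlap with probability at most $2n\sigma$, and the expectation of $w_i(W)$ is at most $32Mn\sigma$. So, with high probability, the probes are disjoint and each of them is worth at most $1/2$ to every player.

Draw $ng$ probes and compute $\Delta$ for each of them. Let $W_0,\ldots,W_n$ be $n+1$ probes with the smallest values of $\Delta$, and let $r=\max_j\Delta(W_j)$. We claim that, with high probability, we can do the following two things.
\begin{enumerate}
\item[(A)] Given $j$ and $\ell\in[0,\sigma/2]$, we can find with $O(ng)$ queries a piece $V\subset W_j$ such that, for all $i$,
$$|w_i(V)-\ell|\leq2r\quad\text{and}\quad|w_i(W_j\setminus V)-(\sigma-\ell)|\leq3r.$$
This will be done at most once for each $j$.
\item[(B)] If $r>0$, we can find with $O(n^2g)$ queries two players $a,b$ and $n$ pieces $E_1,\ldots,E_n$, lying in distinct new probes, such that $w_a(E_j)\geq w_b(E_j)+r$ for all $j$.
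\end{enumerate}

For (A), consider the set of $s\in[0,\sigma]$ such that $\max_i|w_i(W(s))-s|>\Delta(W)$. Since $\Delta(W)$ is at least the maximum of this function at $g$ uniform points, this set has length at most $\sigma/10$, except with probability $0.9^g$. So, with high probability, this holds for all the $ng$ probes. Choose $s$ uniformly in $[0,\sigma/2]$. With probability at least $3/5$, both $s$ and $s+\ell$ avoid this set, and then $V=W_j(s+\ell)\setminus W_j(s)$ is suitable. We try at most $g$ times.

For (B), note that at least half of the $ng$ probes have $\Delta\geq r$. So there are a player $i$ and a sign such that $\Delta_i^\pm\geq r$ on at least $g/4$ probes. For a fixed player and a fixed sign, consider the events $\{\Delta_i^\pm\geq x\}$ whose probability is less than $1/(16n)$. Their union has probability at most $1/(16n)$. By Chernoff's bound, it contains fewer than $g/4$ of the probes, except with probability $n^{-3}$. Hence, with high probability, the player and the sign which we have found satisfy $\PP(\Delta_i^\pm\geq r)\geq1/(16n)$. We draw $32n^2$ new probes, and we query only the players $1$ and $i$. With high probability, $n$ of these probes have $\Delta_i^\pm\geq r$. They give the pieces $E_j$, with $\{a,b\}=\{1,i\}$. All players then evaluate these pieces.\\

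\emph{Step 3: two groups.} We skip this step if $r=0$. Apply Lemma~\ref{lem:market} to the players and the pieces $E_j$, and relabel these pieces so that $j$ buys $E_j$. The prices $p_j$ and the utilities $u_j$ are in $[0,1/2]$, and
$$u_a\geq w_a(E_b)-p_b\geq u_b+r.$$
So there is $\theta\in(u_b,u_a)$ at distance at least $r/(2n)$ from all the $u_j$. This splits the players into two non-empty groups. If $u_j>\theta$, set $E_j'=E_j$ and $\tau_j=1/2-p_j$. If $u_j<\theta$, set $E_j'=\emptyset$ and $\tau_j=1/2+\theta$. Let $G_{ij}=w_i(E'_j)+\tau_j$. Then $G_{ii}=1/2+\max(u_i,\theta)$. Moreover $G_{ij}\leq1/2+u_i$ if $u_j>\theta$, and $G_{ij}=1/2+\theta$ otherwise. Therefore $G_{ii}\geq G_{ij}$ for all $i,j$, and
\begin{equation}\label{eq:gap}
G_{ii}\geq G_{ij}+\frac r{2n}\quad\text{when $i$ and $j$ are in different groups.}
\end{equation}
Run the second phase of Proposition~\ref{prop:pay} with this $\tau$, and give $E_j'\sqcup Y_j$ to player $j$. The sharing matrix of this partial division is the sum of $G$ and of a $k$-proportional matrix.\\

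\emph{Step 4: a small remainder.} We now divide the unallocated cake in a $k$-proportional way. If $r=0$ we leave nothing, and if $r>0$ we leave a remainder worth at most $r/(2n)$ to every player. All the shrinking factors below are $n^{O(1)}$.

If $r>\sigma/(1600M)$, it is enough to shrink the unallocated cake. So we suppose that $r\leq\sigma/(1600M)$.

If $r>0$, use (A) with $\ell=800Mr$ to cut a piece $Z'\subset W_n$. If $r=0$, set $Z'=\emptyset$. Put aside $Z'$ and $W_0,\ldots,W_{n-1}$. Shrink the rest of the unallocated cake to a piece $R_1$ such that $x=\max_iw_i(R_1)\leq\sigma/2$, and let $i^*$ be a player who attains this maximum. For $1\leq j\leq n-1$, use (A) with $\ell=jx/n$ to cut $V_j\subset W_j$. Set $V_0=\emptyset$ and
$$A_j=(W_{j-1}\setminus V_{j-1})\sqcup V_j\quad(1\leq j<n),\qquad A_n=(W_{n-1}\setminus V_{n-1})\sqcup R_1.$$
Let $y=\sigma+x/n$. For all $i$ and $j$ we have $w_i(A_j)\leq y+5r$. We also have $w_i(A_j)\geq y-5r$ if $j<n$ or $i=i^*$.

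If $r=0$, give $A_n$ to $i^*$ and one other piece $A_j$ to each other player. This is envy-free, and the division of $R$ is finished.

If $r>0$, run the first phase of Proposition~\ref{prop:pay} on $Z'$. As $w_i(Z')\geq798Mr$, it gives multiples $w_i'$ of the measures with $w'_i\leq w_i/(20r)$. For these measures, every player values each of $A_1,\ldots,A_{n-1}$ within $1/2$ of the best piece $A_j$, and for $i^*$ this also holds for $A_n$. Apply Lemma~\ref{lem:market} to the $A_j$ with the values $w_i'$, and let $p$ be the smallest price of $A_1,\ldots,A_{n-1}$. All prices are at most $p+1/2$. If the price of $A_n$ is less than $p-1/2$, then $i^*$ strictly prefers $A_n$ and is its buyer. In this case we raise this price to $p-1/2$, and each player still has a best item.

Let $\tau_j'\in[0,1]$ be $p+1/2$ minus the price paid by $j$. Run the second phase with $\tau'$, and give to each player the piece that he or she has bought, together with the payment. The sharing matrix is the sum of a matrix whose rows are maximal on the diagonal and of a $k$-proportional matrix. The remaining cake lies in $Z'$, so it is worth at most $802Mr$ for each $w_i$. We shrink it to at most $r/(2n)$.\\

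\emph{Step 5: the recursion.} Let $S$ be the smaller of the two groups of Step~3. We divide the remainder recursively between the players of $S$. Let $A$ be the sharing matrix of this last division, for the measures $w_i$. If $i\in S$, the $i$-th row of $G+A$ is $k$-proportional by Lemma~\ref{lem:sub}. If $i\notin S$, this row is maximal on the diagonal by~\eqref{eq:gap}. The sharing matrix of the whole division of $R$ is the sum of $G+A$ and of $k$-proportional matrices. Hence this division is $k$-proportional.\\

Steps 1 to 4 use $O(n^2H^{305})$ queries in expectation, and they succeed with high probability. The correctness of their result depends only on the disjointness of known pieces and on inequalities between known values, which we check. In case of failure we start the stage again. The number of players is at least halved from one stage to the next, and $H$ does not increase. Summing over the stages gives the bound.
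\end{proof}

\section{Conclusion}

We have determined the exponent of the randomized query complexity of $k$-proportional division for $n^{1-o(1)}\leq k\leq n-1$: it is equal to $2$. In \cite{Cheze}, two impossibility results for envy-free division were shown to hold already for $k=n-1$. We find the same picture for the quadratic lower bound. We also find that, after this first step, one can move a long way towards envy-freeness at almost no further cost.

Several questions remain. Our bound is polynomial in $n/k$, with a large exponent, because a player's surplus has to cover the positive errors in about $k$ shares. Can this dependence be removed? The case $k=2$ would settle the randomized complexity of envy-free division. The argument of Section~\ref{sec:main} makes only $O(n^2\log^2n)$ queries per stage outside the payments and the shrinking, so the obstacle lies in these two operations. Our protocol also uses randomness to learn the rates and to measure the disagreement. Is there a deterministic protocol with $n^{2+o(1)}$ queries, for instance when $k=n/2$?

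\end{document}
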